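\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{On the limits of stepsize acceleration in averaging block Kaczmarz methods for nonlinear systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the tangential cone condition, the averaging block nonlinear Kaczmarz method reduces the error by a fixed factor in $O(\kappa^2)$ steps, where $\kappa$ is a condition number. For linear systems and the full block, suitable stepsizes lower this count to $O(\kappa)$. It is shown that arbitrarily weak nonlinearity destroys this gain in order. For every cone constant $\eta\in(0,\frac12)$, every large $\kappa$ and every finite horizon, a smooth system is constructed on which the full block iteration needs $\kappa^2/C(\eta)$ steps for all nonnegative stepsizes, even those chosen with complete knowledge of the system. A bound of the same order is proved under the componentwise cone condition, for every fixed greedy threshold $\theta<1$ and every deterministic stepsize rule. It also holds for gradient descent on convex quadratics with worst-case relative gradient error $\eta$ and arbitrary real stepsizes. Conversely, if the cone condition holds globally with $\eta\le c/\log(2\kappa)$, an explicit schedule for the full block needs only $O(\kappa^{1.27}\log(2\kappa))$ steps. Hence $C(\eta)$ must be exponentially large in $1/\eta$.
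\end{abstract}

\section{Introduction}

Let $F=(F_1,\dots,F_m)^T:\R^n\to\R^m$ be continuously differentiable, and suppose that the system
\begin{equation}\label{eq:sys}
F(x)=0
\end{equation}
has a solution $x_*$. Nonlinear Kaczmarz methods \cite{WLBG} approach $x_*$ by projecting onto one linearized equation at a time. Their block versions \cite{ZWZ} treat several equations together, at the price of a pseudoinverse.

Xiao and Yin \cite{XY} removed the pseudoinverse by averaging the individual projections, following the linear method of Necoara \cite{Nec}. With their weights, which are proportional to $\|\nabla F_i(x_k)\|^2$, the iteration reads
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-t_k\,F'_{\I_k}(x_k)^TF_{\I_k}(x_k),
\end{equation}
where $\I_k$ contains the equations whose squared residual is at least $\theta$ times the largest one. For $\theta=0$ this is the Landweber iteration \cite{HNS}. They analyzed a constant and an extrapolated stepsize under the tangential cone condition. Both estimates depend on the square of a condition number $\kappa$, although the extrapolated stepsize was much faster in their experiments. A version with momentum was studied later in \cite{DWZ}. This leaves a basic question about \eqref{eq:iter} itself: can any choice of $t_k$ improve the order $\kappa^2$?

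There are good reasons to expect that it can. For linear $F$ and $\theta=0$, Chebyshev stepsizes give the order $\kappa$ \cite{You}, and suitable orderings make them stable under additive perturbations \cite{LF,AGZ}. Spectral and randomly relaxed stepsizes are very effective in practice \cite{BB,RS}. Long steps improve the order on all smooth convex functions \cite{AP,GSW}, and randomized or adaptive schedules improve it further \cite{Rand,Adap}.

On the negative side, tight worst cases are known for particular rules, such as the Polyak stepsize \cite{HGJUZ} and exact line search with inexact gradients \cite{KGT}. Computer-aided estimates indicate that particular long-step schedules are sensitive to relative gradient errors \cite{VG}, and lower bounds for relative error oracles have been derived by potential theory \cite{VaG}. To our knowledge, no earlier result gives the full unaccelerated order for all stepsizes under an arbitrarily small perturbation.

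In this paper the question is answered in the negative. For each $\eta\in(0,\frac12)$ and all large $\kappa$, we prove bounds of the form
\begin{equation}\label{eq:main}
\|x_k-x_*\|\ \ge\ \frac14\Big(1-\frac{C}{\kappa^2}\Big)^k\|x_0-x_*\|,
\end{equation}
with $C$ depending only on $\eta$ and $\theta$, in three settings.
\begin{itemize}
\item Gradient descent on a convex quadratic with a worst-case relative gradient error $\eta$. The bound holds in the energy norm for all real stepsizes and all $k$ (Theorem~\ref{thm:quad}).
\item The iteration \eqref{eq:iter} with $\theta=0$, under the cone condition with constant $\eta$. For each horizon $N$, one smooth system gives the bound for all nonnegative stepsizes and all $k\le N$ (Theorem~\ref{thm:full}).
\item The iteration \eqref{eq:iter} with any fixed $\theta\in[0,1)$, under the componentwise cone condition assumed in \cite{XY}. The bound holds for every deterministic rule with real stepsizes, on a system that depends on the rule and on the number of evaluations allowed (Theorem~\ref{thm:greedy}).
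\end{itemize}
The constant $C$ is exponential in a power of $1/\eta$, and for $\theta=0$ this cannot be avoided. Indeed, if the cone condition holds globally with $\eta\le c/\log(2\kappa)$, a fixed schedule does improve the exponent of $\kappa$ (Theorem~\ref{thm:long}).

Section~\ref{sec:method} describes the methods and the assumptions. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:long} analyzes the long-step schedule, and Section~\ref{sec:end} lists what remains open.

\section{The averaging block methods with general stepsizes}\label{sec:method}

We first recall the assumptions and the known upper bound. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For a threshold $\theta\in[0,1)$, put
\[
\I(x)=\Big\{i:\ |F_i(x)|^2\ge\theta\max_{1\le l\le m}|F_l(x)|^2\Big\}.
\]

\begin{definition}[\cite{HNS,WLBG}]
Let $\eta\in(0,\frac12)$. The map $F$ satisfies the \emph{tangential cone condition} if
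\begin{equation}\label{eq:tcc}
\|F(x)-F(\tilde x)-F'(x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|\qquad\text{for all }x,\tilde x\in\R^n .
\end{equation}
It satisfies the \emph{componentwise} condition if \eqref{eq:tcc} holds for each $F_i$.
\end{definition}

\begin{definition}
The map $F$ is \emph{$\kappa$-conditioned} for the threshold $\theta$ if all its Jacobians have full column rank with singular values in one interval $[L/\kappa,L]$, and
\begin{equation}\label{eq:cond}
\|F'_{\I(x)}(x)\|\,\|x-x_*\|\le\kappa\,\|F_{\I(x)}(x)\|\qquad\text{for all }x\in\R^n.
\end{equation}
\end{definition}

Algorithm~\ref{alg} is the method of \cite{XY}, with the weights analyzed there and with all scalar factors absorbed into $t_k$.

\begin{algorithm}[h]
\caption{Averaging block nonlinear Kaczmarz method with general stepsizes}\label{alg}
\begin{algorithmic}[1]
\Require $F$, $x_0$ and $\theta\in[0,1)$
\For{$k=0,1,2,\dots$}
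\State Set $\I_k=\I(x_k)$ and $g_k=F'_{\I_k}(x_k)^TF_{\I_k}(x_k)$
\State Choose $t_k\in\R$ and set $x_{k+1}=x_k-t_kg_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The one-step estimate of \cite{XY} for the extrapolated stepsize gives the following rate.

\begin{theorem}[cf.\ \cite{XY}]\label{thm:upper}
Let $F$ be $\kappa$-conditioned and satisfy the componentwise cone condition. If $\theta=0$, condition \eqref{eq:tcc} suffices. For $x_k\ne x_*$, the stepsize $t_k=(1-\eta)\|F_{\I_k}(x_k)\|^2/\|g_k\|^2$ gives
\[
\|x_{k+1}-x_*\|^2\le\Big(1-\frac{(1-\eta)^2}{\kappa^2}\Big)\|x_k-x_*\|^2 .
\]
\end{theorem}

\begin{proof}
The map $F_{\I_k}$ satisfies \eqref{eq:tcc}, so $g_k^T(x_k-x_*)\ge(1-\eta)\|F_{\I_k}(x_k)\|^2$. The squared error therefore drops by at least $(1-\eta)^2\|F_{\I_k}(x_k)\|^4/\|g_k\|^2$. Now use $\|g_k\|\le\|F'_{\I_k}(x_k)\|\,\|F_{\I_k}(x_k)\|$ and \eqref{eq:cond}.
\end{proof}

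\begin{remark}
By Theorem~\ref{thm:upper}, $O(\kappa^2)$ steps reduce the error by a factor of eight. Under \eqref{eq:main}, the same reduction takes at least $\kappa^2/(2C)$ steps. Thus \eqref{eq:main} says that the order in Theorem~\ref{thm:upper} is optimal.
\end{remark}

\section{Convergence analysis: lower bounds}\label{sec:lower}

All three lower bounds use one norm, which no single step can reduce by much. The idea is that an error of Euclidean size $\eta$, spread over $J$ well separated scales, has size $\eta\sqrt J$ when the scales are summed. Removing the error at one scale can therefore create more error, in total, at the slower scales. A long step excites the fastest scale, and the resulting cascade undoes what the step has gained.

Fix $\eta\in(0,\frac12)$ and $\theta\in[0,1)$. Put $\eps=c_0\eta^2/\log(2/\eta)$ and $\gamma=1+\eps$, and let $J$ be the least integer with $\gamma^J\ge\eps^{-2}$. For small $\eps$ we have $J\le3\eps^{-1}\log(1/\eps)$. Hence the absolute constant $c_0>0$ can be fixed so that
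\begin{equation}\label{eq:small}
\eps\sqrt{J+1}\le\eta/1000 .
\end{equation}
Define
\[
\beta=\frac{\eps(1-\sqrt\theta)}{4(J+2)},\qquad q=\frac{\eps\beta}{8},\qquad K=\eps^{-1}q^{-J},\qquad C=C(\eta,\theta)=18K .
\]
Then
\begin{equation}\label{eq:size}
J=O\Big(\eta^{-2}\log^2\frac2\eta\Big),\qquad
\log C=O\Big(\eta^{-2}\log^2\frac2\eta\ \log\frac{2}{\eta(1-\theta)}\Big).
\end{equation}

Let $\kappa^2>C$ and $\mu=9/\kappa^2$, so that $2K\mu=C/\kappa^2<1$. Vectors are split into blocks, $x=(x^{(0)},\dots,x^{(J)})$ with $x^{(i)}\in\R^d$. Let $\Lambda$ be the diagonal matrix that multiplies block $i$ by $\lambda_i$, where
\[
\lambda_0=\mu,\qquad \lambda_i=q^{J-i}\quad(1\le i\le J).
\]
Thus $\mu<\lambda_1<\dots<\lambda_J=1$. With each $x$ we associate $y=\Lambda^{-1/2}x$ and $r=\Lambda^{1/2}x=\Lambda y$.

For $1\le i\le j\le J$, put $G_{j0}=1$ and $G_{ji}=\eps\gamma^{2i-j}$. The norm is
\[
\Phi(y)=\|y^{(0)}\|+\Psi(y),\qquad \Psi(y)=\max_{1\le j\le J}\Psi_j(y),\qquad \Psi_j(y)=\sum_{i=1}^jG_{ji}\|y^{(i)}\| .
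\]
Since $\eps^{-2}\le\gamma^J\le2\eps^{-2}$, we have $G_{JJ}\ge1/\eps$ and $G_{ji}\le2/\eps$.

Given $y$, let $j$ be the smallest index with $\Psi_j(y)=\Psi(y)$. We say that $y$ is of \emph{type A} if $\|r^{(0)}\|<\frac\beta2\|r^{(j)}\|$, and of \emph{type B} otherwise. Let $u_i=y^{(i)}/\|y^{(i)}\|$, or a fixed unit vector if $y^{(i)}=0$, and set
\[
\ell=\ell(y)=(G_{j0}u_0,\dots,G_{jj}u_j,0,\dots,0),\qquad S=\sum_{i=0}^{j-1}G_{ji}.
\]
By construction,
\begin{equation}\label{eq:support}
\ell^Ty=\Phi(y),\qquad \ell^T\tilde y\le\Phi(\tilde y)\quad\text{for all }\tilde y .
\end{equation}

\begin{lemma}\label{lem:types}
For every $y$ we have $G_{jj}\le3\eps S$. If $y$ is of type A, then $\sum_{i=0}^{j-1}\|r^{(i)}\|\le\beta\|r^{(j)}\|$. If $y$ is of type B, then $\Psi(y)\le K\mu\|y^{(0)}\|$.
\end{lemma}

\begin{proof}
Summing the geometric series gives
\[
S=1+\frac{\gamma^j-\gamma^{2-j}}{2+\eps}\ge\frac{\gamma^j}{3}=\frac{G_{jj}}{3\eps}.
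\]
With $\Psi_0=0$, we have $\Psi_j=\Psi_{j-1}/\gamma+\eps\gamma^j\|y^{(j)}\|$. Since $\Psi_{j-1}\le\Psi_j$, it follows that
\begin{equation}\label{eq:lead}
\Psi(y)\le\gamma^{j+1}\|y^{(j)}\|\le4\eps^{-2}\|y^{(j)}\| .
\end{equation}
For $1\le i<j$ this gives $\eps\gamma^{2i-j}\|y^{(i)}\|\le\Psi_{j-1}/\gamma\le\gamma^j\|y^{(j)}\|$. Therefore
\[
\sum_{i=1}^{j-1}\|r^{(i)}\|\le\frac1\eps\sum_{i=1}^{j-1}(q\gamma^2)^{j-i}\|r^{(j)}\|\le\frac{4q}{\eps}\|r^{(j)}\|=\frac\beta2\|r^{(j)}\|,
\]
which proves the claim for type A. For type B we have $\|y^{(j)}\|\le2\beta^{-1}q^{1-J}\mu\|y^{(0)}\|$. The claim then follows from \eqref{eq:lead} and $8q/\beta=\eps$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $y_{k+1}=y_k-s_kv_k$ with $s_k\in\R$, and let $x_k=\Lambda^{1/2}y_k$. Suppose that each step satisfies one of the following conditions:
\begin{itemize}
\item[\rm(a)] $y_k$ is of type A and $s_k\,\ell(y_k)^Tv_k\le0$;
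\item[\rm(b)] $y_k$ is of type B and $\|v_k^{(J)}\|\ge\eps\|v_k^{(0)}\|$.
\end{itemize}
Then $\|x_k\|\ge\frac12(1-C/\kappa^2)^k\|x_0^{(0)}\|$.
\end{lemma}

\begin{proof}
In case (a), \eqref{eq:support} gives $\Phi(y_{k+1})\ge\Phi(y_k)$. In case (b) we have $G_{JJ}\|v_k^{(J)}\|\ge\|v_k^{(0)}\|$, so Lemma~\ref{lem:types} gives
\begin{align*}
\Phi(y_{k+1})&\ge\|y_k^{(0)}\|-|s_k|\,\|v_k^{(0)}\|+G_{JJ}\big(|s_k|\,\|v_k^{(J)}\|-\|y_k^{(J)}\|\big)\\
&\ge\|y_k^{(0)}\|-\Psi(y_k)=\Phi(y_k)-2\Psi(y_k)\ge(1-2K\mu)\Phi(y_k).
\end{align*}
Hence $\Phi(y_k)\ge(1-C/\kappa^2)^k\mu^{-1/2}\|x_0^{(0)}\|$. On the other hand, the Cauchy--Schwarz inequality gives, for every $y$,
\[
\Psi(y)\le\frac2\eps\Big(\sum_{i=1}^J\lambda_i^{-1}\Big)^{1/2}\|x\|\le\frac2\eps\big(2q^{1-J}\big)^{1/2}\|x\|\le\sqrt K\,\|x\| .
\]
Since $K\mu<1$, we get $\Phi(y)\le2\mu^{-1/2}\|x\|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:cone}
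Let $F(x)=H(Ax)$, where $A$ is a matrix and $H$ is a smooth map with $\|H'-I\|\le\eta/4$ everywhere. Then $F$ satisfies \eqref{eq:tcc}, and $\|F(x)-F(\tilde x)\|\ge\frac78\|A(x-\tilde x)\|$.
\end{lemma}

\begin{proof}
Integrate $H'$ along the segment from $A\tilde x$ to $Ax$. This gives the lower bound, and it shows that the left side of \eqref{eq:tcc} is at most $\frac\eta2\|A(x-\tilde x)\|$.
\end{proof}

\subsection{Gradient descent with relative errors}

We begin with the simplest setting, in which the perturbed direction can be prescribed freely.

\begin{theorem}\label{thm:quad}
Let $\eta\in(0,\frac12)$, $C=C(\eta,0)$ and $\kappa^2>C$. There are a quadratic $f(y)=\frac12y^T\Lambda y$ on $\R^{J+1}$ with spectrum in $[\kappa^{-2},1]$, a point $y_0\ne0$, and a map $v$ with
\[
\|v(y)-\nabla f(y)\|\le\eta\|\nabla f(y)\|\qquad\text{for all }y,
\]
such that for every real sequence $(t_k)$ the iterates $y_{k+1}=y_k-t_kv(y_k)$ satisfy
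\[
f(y_k)\ge\frac14\Big(1-\frac C{\kappa^2}\Big)^{2k}f(y_0)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Take $d=1$ and $y_0=(1,0,\dots,0)$. Then $\nabla f(y)=r$ and $f(y)=\frac12\|x\|^2$.

If $y$ is of type A, then Lemma~\ref{lem:types}, the inequalities $\beta\le\eps$ and $S\le\sqrt J\|\ell\|$, and \eqref{eq:small} give
\[
|\ell^Tr|\le(3\eps+\beta)S\,|r^{(j)}|\le4\eps\sqrt J\,\|\ell\|\,\|r\|\le\eta\|\ell\|\,\|r\| .
\]
Let $v(y)$ be the orthogonal projection of $r$ onto $\ell^\perp$. Its relative error is at most $\eta$, and (a) holds for every real stepsize.

If $y$ is of type B, obtain $v(y)$ by adding $\eps\|r\|u_J$ to the last coordinate of $r$. The relative error is at most $\eps\le\eta$, and (b) holds. Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\subsection{The full block with arbitrary nonnegative stepsizes}

The map $v$ above need not be continuous, let alone a gradient. We now obtain the same effect from the exact derivatives of a single smooth system.

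\begin{theorem}\label{thm:full}
Let $\eta\in(0,\frac12)$, $\theta=0$, $C=C(\eta,0)$, $\kappa^2>C$ and $N\ge1$, and put $n=(J+1)(N+1)$. There are a $\kappa$-conditioned $C^\infty$ map $F:\R^n\to\R^n$ satisfying \eqref{eq:tcc} and a point $x_0\ne x_*$ with the following property. For all $t_0,\dots,t_{N-1}\ge0$, the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:main} for $0\le k\le N$.
\end{theorem}

\begin{proof}
Take $d=N+1$ and $\sigma=7\eps$. Let $D$ be the positive diagonal $d\times d$ matrix with $D_{ll}^2=1+l/d$. For $r\ne0$ define
\[
\psi(r)=\sigma\|Dr^{(J)}\|-\sigma\sum_{i=0}^{J-1}\|Dr^{(i)}\|,\qquad H(r)=r+\psi(r)\frac r{\|r\|},\qquad F(x)=H(\Lambda^{1/2}x).
\]
By \eqref{eq:small}, the Lipschitz constant of $\psi$ is at most $\sigma\sqrt{2(J+1)}\le\eta/100$. Choose $x_0$ with all coordinates nonzero and $\|x_0^{(0)}\|\ge\frac12\|x_0\|$. The map $F$ is smooth wherever all blocks are nonzero. We first study the iteration there, and smooth $F$ at the end.

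\emph{Step 1: the direction.} Since $\|F(x)\|=\|r\|+\psi(r)$, a step has the form $y_{k+1}=y_k-s_kv_k$. Here $s_k=t_k\|F(x_k)\|\ge0$, and $v$ is the gradient of $\|r\|+\psi(r)$ with respect to $r$:
\begin{equation}\label{eq:dir}
v^{(i)}=\frac{r^{(i)}}{\|r\|}\pm\sigma\frac{D^2r^{(i)}}{\|Dr^{(i)}\|},
\end{equation}
with the plus sign only for $i=J$. We have $\|v^{(i)}\|\le2$ and $u_i^TD^2r^{(i)}/\|Dr^{(i)}\|=\|Du_i\|\ge1$. In particular
\[
\|v^{(J)}\|\ge u_J^Tv^{(J)}\ge\sigma\ge\eps\|v^{(0)}\|,
\]
so (b) holds at points of type B. At a point of type A, Lemma~\ref{lem:types} gives $u_i^Tv^{(i)}\le\beta-\sigma\le-6\eps$ for $i<j$. Hence $\ell^Tv\le2G_{jj}-6\eps S\le0$, and (a) holds.

\emph{Step 2: the blocks stay away from zero.} By \eqref{eq:dir}, one step multiplies coordinate $l$ of block $i$ by
\[
\rho_l=1-s_k(a+bD_{ll}^2),\qquad a=\frac{\lambda_i}{\|r\|},\qquad |b|=\frac{\sigma\lambda_i}{\|Dr^{(i)}\|}\ge\frac{\sigma a}{\sqrt2}.
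\]
Put $c_1=\sigma/(8d)$. We claim that $|\rho_l|<c_1$ for at most one $l$. If there were two such indices, subtraction would give $s_k|b|<2c_1d$. Then, for every $l$,
\[
|1-\rho_l|\le s_k|b|\Big(\frac{\sqrt2}\sigma+2\Big)\le\frac{4c_1d}{\sigma}=\frac12,
\]
which is a contradiction.

Since $d>N$, after $k\le N$ steps each block has a coordinate whose multipliers all had modulus at least $c_1$. So the iteration is well defined, and there is $w>0$, independent of the stepsizes, such that $\|r_k^{(i)}\|\ge w$ for all $i$ and all $k\le N$. Lemma~\ref{lem:barrier} now gives \eqref{eq:main} with $x_*=0$.

\emph{Step 3: smoothing.} Choose a smooth function $\tau$ on $[0,\infty)$ that vanishes near $0$, equals $s$ for $s\ge w/2$, and satisfies $0\le\tau'\le2$. In $\psi$, replace each $\|Dr^{(i)}\|$ by $\tau(\|Dr^{(i)}\|)$. By Step 2, this changes none of the iterates.

The new $\psi$ is smooth, vanishes near the origin and has Lipschitz constant at most $\eta/50$. Thus $H$ is smooth, $H(0)=0$, and
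\[
\|H'(r)-I\|\le\|\nabla\psi(r)\|+\frac{|\psi(r)|}{\|r\|}\le\frac\eta{25}.
\]
Lemma~\ref{lem:cone} gives \eqref{eq:tcc} and $\|F(x)\|\ge\frac78\sqrt\mu\,\|x\|$. The singular values of $F'$ lie in $[\frac78\sqrt\mu,\frac98]$. Since $\kappa=3/\sqrt\mu$, the map $F$ is $\kappa$-conditioned.
\end{proof}

\begin{remark}
The system is fixed before the stepsizes are chosen. The theorem therefore covers every rule that produces nonnegative stepsizes, including randomized rules, line searches and rules that know $F$ and $x_*$. The system does depend on $N$, and no bound on its second derivatives is claimed.
\end{remark}

\begin{remark}
This system is not hard for other methods. Conjugate gradients on the normal equations solve the Newton equation to relative residual $\frac14$ with $O(\kappa)$ products by $F'(x)$ and its transpose. Since $\|H'-I\|\le\eta/25$, such a Newton step at least halves $\|F\|$. The order $\kappa^2$ is thus caused by the form of \eqref{eq:iter}.
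\end{remark}

\subsection{Greedy blocks under the componentwise cone condition}

We now turn to the hypothesis and the block selection of \cite{XY}. Take $d=1$ and $n=J+1$. The equations will have the form $\varphi_p(p^Tr)=0$, with $p$ ranging over a fine grid in the cube $[-1,1]^n$. The only freedom is then the slope of each $\varphi_p$. The next lemma shows that the selected rows are varied enough for this freedom to suffice.

\begin{lemma}\label{lem:cap}
Let $\|r\|_1=1$, and let $\pi$ be the probability measure on $[-1,1]^n$ with density proportional to $(p^Tr)\mathbf 1\{p^Tr\ge\sqrt\theta\}$. Then $\E_\pi|p^{(J)}|\ge\frac25$. If $y=\Lambda^{-1}r$ is of type A, then also
\[
|\E_\pi\,\ell^Tp|\le4\eps S,\qquad \frac\eta4\,\E_\pi|\ell^Tp|\ge80\eps S .
\]
\end{lemma}

\begin{proof}
After reflecting coordinates, we may assume $r\ge0$. The marginal density of $p^{(J)}$ is then nondecreasing, so it is a mixture of uniform densities on intervals $[a,1]$. Each of these has mean modulus at least $\sqrt2-1>\frac25$.

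Let $y$ be of type A and put $\xi=\sum_{i<j}r^{(i)}$. By Lemma~\ref{lem:types}, $\xi\le\beta$. For $p$ uniform on the cube, define
\[
V(u)=\mathbb P\Big(\sum_{i\ge j}r^{(i)}(1-p^{(i)})\le u\Big),\qquad U(u)=\sqrt\theta\,V(u)+\int_0^uV(s)\,ds .
\]
Contracting the cube towards the vertex $(1,\dots,1)$ shows that $V(au)\ge a^nV(u)$ for $0<a\le1$. Hence $U$ is nondecreasing and $U(au)\ge a^{n+1}U(u)$.

Under $\pi$, the marginal density of $(p^{(0)},\dots,p^{(j-1)})$ is proportional to $U(u)$, where
\[
u=1-\xi-\sqrt\theta+\sum_{i<j}r^{(i)}p^{(i)}\ \in\ [\,1-\sqrt\theta-2\beta,\ 1-\sqrt\theta\,].
\]
The ratio of its minimum to its maximum is therefore at least
\[
\Big(1-\frac{2\beta}{1-\sqrt\theta}\Big)^{n+1}\ge1-\frac\eps2 .
\]
So this density, taken relative to the uniform distribution, lies in $[1-\eps,1+\eps]$.

Put $X=\sum_{i<j}\ell^{(i)}p^{(i)}$. Then $|X|\le S$ and $|\ell^Tp-X|\le G_{jj}\le3\eps S$. Under the uniform distribution we have $\E X=0$, $\E X^2\ge S^2/(3J)$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives
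\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\frac S{3\sqrt J}.
\]
Consequently $|\E_\pi\ell^Tp|\le4\eps S$ and $\E_\pi|\ell^Tp|\ge S/(3\sqrt J)-4\eps S$. The last claim follows from \eqref{eq:small}.
\end{proof}

An \emph{evaluation} returns $F(x)$ and the whole Jacobian $F'(x)$ at one point. A \emph{deterministic stepsize rule} evaluates $F$ at each iterate and at any further points of its choice. These points and the numbers $t_k\in\R$ may be arbitrary functions of all the answers received so far.

\begin{theorem}\label{thm:greedy}
Let $\eta\in(0,\frac12)$, $\theta\in[0,1)$, $C=C(\eta,\theta)$, $\kappa^2>C$ and $N\ge1$. For every deterministic stepsize rule, there are a $\kappa$-conditioned $C^\infty$ map $F:\R^{J+1}\to\R^m$ satisfying the componentwise cone condition and a point $x_0\ne x_*$ with the following property. Every iterate of Algorithm~\ref{alg} computed from at most $N$ evaluations satisfies \eqref{eq:main}. The number $m$ depends only on $\eta$, $\theta$ and $N$.
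\end{theorem}

\begin{proof}
Divide $[-1,1]^n$ into $m=M^n$ equal cubes, where $M\ge2$ is fixed below, and let $\Gamma$ be the set of their centers. Take $x_0=(1,0,\dots,0)$ and
\[
F_p(x)=\varphi_p(p^T\Lambda^{1/2}x),\qquad p\in\Gamma,
\]
where each $\varphi_p$ is smooth, $\varphi_p(0)=0$ and $|\varphi_p'-1|\le\eta/4$.

\emph{Step 1: every such system is admissible.} Its solution is $x_*=0$, and each component satisfies \eqref{eq:tcc} by Lemma~\ref{lem:cone}. Moreover,
\[
\frac1m\sum_{p\in\Gamma}pp^T=\frac{1-M^{-2}}3\,I .
\]
So the singular values of all Jacobians lie in an interval whose endpoints have ratio at most $\frac97\mu^{-1/2}\le\kappa$.

The block $\I=\I(x)$ contains the largest residuals. Therefore
\[
\frac{\|F_\I(x)\|^2}{|\I|}\ge\frac{\|F(x)\|^2}m\ge\Big(\frac78\Big)^2\frac{\mu\|x\|^2}4,
\qquad
\frac{\|F'_\I(x)\|^2}{|\I|}\le\Big(\frac98\Big)^2\sum_{i=0}^J\lambda_i .
\]
Since $\sum_i\lambda_i\le1.01$, condition \eqref{eq:cond} holds with $\kappa=3/\sqrt\mu$.

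\emph{Step 2: the available directions.} We use a resisting oracle in the sense of \cite{NY}, and fix the functions $\varphi_p$ as the evaluations are requested. At each requested point we set
\[
\varphi_p(p^Tr)=p^Tr,\qquad \varphi_p'(p^Tr)=1+\delta_p,\qquad |\delta_p|\le\eta/4 .
\]
The origin is treated as already evaluated, with all $\delta_p=0$. A repeated point receives its earlier answer.

At a new point, $\delta_p$ is already determined only if $p^T(r-\tilde r)=0$ for an earlier point $\tilde r$. A hyperplane contains at most $M^{n-1}$ points of $\Gamma$. Thus all but a fraction $N/M$ of the $\delta_p$ are free.

The type, the vector $\ell$ and the block are unchanged by positive scaling of $r$, so we normalize $\|r\|_1=1$ in what follows. The selected block is
\[
\I=\{p\in\Gamma:\ |p^Tr|\ge\sqrt\theta\,(1-1/M)\},
\]
and a step from this point changes $y$ by a real multiple of
\[
v=\frac1m\sum_{p\in\I}(1+\delta_p)(p^Tr)\,p .
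\]
For $p$ uniform on the cube, put $Z=\E\big[|p^Tr|\,\mathbf 1\{|p^Tr|\ge\sqrt\theta\}\big]$. Consider the corner of side $(1-\sqrt\theta)/2$ at a vertex that maximizes $p^Tr$. It shows that $Z\ge\frac12((1-\sqrt\theta)/4)^n$.

Fix $b\in\R^n$. As the free $\delta_p$ vary, $b^Tv$ fills an interval. Its center and half-length are
\begin{equation}\label{eq:interval}
Z\,\E_\pi\,b^Tp\qquad\text{and}\qquad\frac\eta4Z\,\E_\pi|b^Tp|,
\end{equation}
up to errors $O((n+N)/M)\|b\|_1$ that are uniform in $r$. To see this, compare the sums with integrals and use the symmetry $p\mapsto-p$. The function $(p^Tr)(b^Tp)$ is bounded by $\|b\|_1$ and varies by $O(\|b\|_1/M)$ on each small cube. The discrete and continuous selections differ only where $\big||p^Tr|-\sqrt\theta\big|\le2/M$. This set has probability $O(n/M)$, because $\max_i|r^{(i)}|\ge1/n$. The rows that are not free contribute $O(N/M)\|b\|_1$.

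Fix $M$, depending only on $n$, $\theta$, $\eps$ and $N$, so large that each of the two errors is at most $\eps Z\|b\|_1$.

\emph{Step 3: the answers.} At a point of type A, take $b=\ell$, so that $\|b\|_1\le2S$. By Lemma~\ref{lem:cap}, the center of the interval has modulus at most $6\eps SZ$, and its half-length is at least $78\eps SZ$. We choose the free $\delta_p$ so that $\ell^Tv=0$.

At a point of type B, let $b$ be the last coordinate vector. The half-length is at least $(\eta/10-\eps)Z\ge2\eps Z$, so we can arrange $|v^{(J)}|\ge2\eps Z$. Applying \eqref{eq:interval} to the first coordinate vector gives $|v^{(0)}|\le2Z$ for every choice.

Thus (a) or (b) holds at every evaluated point, for every real stepsize. Lemma~\ref{lem:barrier} gives \eqref{eq:main}.

\emph{Step 4: interpolation.} After at most $N$ evaluations, each $\varphi_p$ has finitely many distinct nodes $s_l$, including $0$, with prescribed values $s_l$ and slopes $1+\delta_{p,l}$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. For $w>0$ smaller than half of every gap between nodes, put
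\[
\varphi_p(s)=s+\sum_l\delta_{p,l}\,w\,\chi\big((s-s_l)/w\big).
\]
These functions are admissible and reproduce all the answers. The rule is deterministic, so on this fixed system it generates exactly the iterates considered above.
\end{proof}

\section{Long steps for very weak nonlinearity}\label{sec:long}

This section shows that the exponential size of $C(\eta,0)$ is not an artifact of the proof. Let $\nu(k)$ be the exponent of the largest power of $2$ dividing $k$, and put
\[
h_k=\max\{1,3^{\nu(k)-1}\},\qquad (h_k)_{k\ge1}=(1,1,1,3,1,1,1,9,1,\dots).
\]
This schedule has the recursive shape of the silver stepsizes \cite{AP}, with growth factor $3$. We write $\alpha=\log_23$, and $\lesssim$ denotes an inequality up to an absolute constant.

\begin{lemma}\label{lem:model}
Let $F$ satisfy \eqref{eq:tcc}, and put $A=F'(x_*)$ and $r=A(x-x_*)$. Then $F'(x)^TF(x)=A^T(r+e)$ for some $e$ with $\|e\|\le10\eta\|r\|$.
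\end{lemma}

\begin{proof}
Fix $b\in\R^n$. Apply \eqref{eq:tcc} at the base points $x$ and $x_*$, with second point $x+sb$, and let $s\to\infty$. Both $F'(x)b$ and $Ab$ lie within $\eta\|F(x+sb)\|/s+O(1/s)$ of $F(x+sb)/s$. Hence $\limsup\|F(x+sb)\|/s\le2\|Ab\|$ and $\|F'(x)b-Ab\|\le4\eta\|Ab\|$. So $F'(x)=(I+E)A$ with $\|E\|\le4\eta$.

Condition \eqref{eq:tcc} also gives $\|F(x)\|\le2\|r\|$ and $\|F(x)-r\|\le2\eta\|r\|$. Take $e=F(x)-r+E^TF(x)$.
\end{proof}

For $0\le j<k$, put $Q_{j,k}(\lambda)=\prod_{j<l<k}(1-h_l\lambda)$. Write $Q_k=Q_{0,k}$ and $P_i=Q_{2^{i+1}}$. Let $T_{j,k}=\max_{j<l<k}3^{\nu(l)}$, with $T_{k-1,k}=1$.

\begin{lemma}\label{lem:poly}
Let $0\le\lambda\le1$. Then $|Q_k(\lambda)|\le1$, and $|P_i(\lambda)|\le\exp(-1)$ whenever $3^i\lambda\ge1$. Moreover,
\[
\lambda|Q_{j,k}(\lambda)|\lesssim T_{j,k}\,(k-j)^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
Write $z=3^i\lambda$. Then $P_{i+1}=P_i^2(1-z)$, and the stepsizes in $P_i$ sum to $3^i$. We claim that
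\begin{equation}\label{eq:env}
|P_i(\lambda)|\le\exp(-z)\quad(z\le3),\qquad |P_i(\lambda)|\le\tfrac12z^{-3/2}\quad(z>3).
\end{equation}
For $z\le3$ all factors of $P_i$ lie in $[0,1]$, which gives the first bound. The second follows by induction from
\[
(z-1)\exp(-2z)\le\tfrac12(3z)^{-3/2}\quad(z\ge1),\qquad \tfrac14(z-1)z^{-3}\le\tfrac12(3z)^{-3/2}\quad(z\ge3).
\]
The former holds because $(z-1)\exp(-z)<0.14$ and $z^{3/2}\exp(-z)<0.42$. The latter holds because $(z-1)z^{-3/2}$ is largest at $z=3$. This proves \eqref{eq:env}, and with it the stated bound for $P_i$.

Using the recursion twice more improves the decay in \eqref{eq:env} to $|P_i|\lesssim(1+z)^{-3}$. Thus $|P_i(1-z)|$ is at most $1$, and it is $\lesssim(1+z)^{-2}$. For $2^{i+1}<k\le2^{i+2}$ we have $Q_k=P_i(1-z)Q_{k-2^{i+1}}$. By induction,
\[
|Q_k(\lambda)|\le1,\qquad |Q_k(\lambda)|\lesssim(1+k^\alpha\lambda)^{-2}.
\]

The last claim is trivial for $j=k-1$. Otherwise let $l$ maximize $\nu$ over $j<l<k$. Both $l-j$ and $k-l$ are at most $2^{\nu(l)}$. Hence $Q_{j,k}=Q_{l-j}(1-h_l\lambda)Q_{k-l}$ and $T_{j,k}\ge(k-j)^\alpha/3$. One of $l-j$ and $k-l$ is at least $(k-j)/2$, so
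\[
\lambda|Q_{j,k}(\lambda)|\lesssim\frac{\lambda(1+T_{j,k}\lambda)}{(1+(k-j)^\alpha\lambda)^2}\lesssim T_{j,k}(k-j)^{-2\alpha}.\qedhere
\]
\end{proof}

The residual may be large just after a long step. The following weights allow for this. Fix an integer $R\ge0$, and put $\omega=1/(4R+4)$ and $k^-=k-2^{\nu(k)}$. Starting from $a_0=1$ and $w_0=0$, define
\[
a_k=a_{k^-}+\omega\,3^{-\nu(k)}w_{k^-},\qquad w_k=3^{\nu(k)}a_k\qquad(1\le k\le2^{R+1}).
\]
Then $a_k\ge1$, with equality when $k$ is a power of $2$.

\begin{lemma}\label{lem:weights}
For $1\le k\le2^{R+1}$ we have $\sum_{j<k}w_jT_{j,k}(k-j)^{-2\alpha}\lesssim(R+1)a_k$.
\end{lemma}

\begin{proof}
For $1\le c<2^{R+1}$, let $W(c)$ be the sum of $w_j$ over $c\le j<c+2^{\nu(c)}$. We have
\[
W(c)=w_c+\sum_{s<\nu(c)}W(c+2^s),\qquad w_{c+2^s}=(3^{s-\nu(c)}+\omega)w_c .
\]
Induction on $\nu(c)$ gives $W(c)\le w_c+4(\frac12+\omega R)w_c\le4w_c$.

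For $s<\nu(k)$, the recursion gives $a_{k-2^s}\le3(1+3\omega)^Ra_k\le7a_k$. Applying the bound on $W$ at the points $k-2^s$ and $k^-+2^s$, we obtain
\begin{equation}\label{eq:windows}
\sum_{k-2^s\le j<k}w_j\le28\cdot3^sa_k\quad(s<\nu(k)),\qquad \sum_{k^-\le j<k}w_j\le2w_k+2w_{k^-}.
\end{equation}

Now let $0=k_0<k_1<\dots<k_p=k$ be the chain with $k_{l-1}=k_l^-$. For $0\le l<p$ put
\[
b_l=3^{-\nu(k_{l+1})}w_{k_l}=(a_{k_{l+1}}-a_{k_l})/\omega,
\]
so that $\sum_lb_l\le a_k/\omega$. We estimate the sum separately on each range $k_{l-1}\le j<k_l$.

If $l<p$, then $T_{j,k}=3^{\nu(k_l)}$ and $k-j\ge\max\{k_l-j,\,2^{\nu(k_{l+1})}\}$. Split the range dyadically according to $k_l-j$, and apply \eqref{eq:windows} at $k_l$. The contribution of this range is
\[
\lesssim3^{\nu(k_l)}\Big(a_{k_l}\sum_{s\ge\nu(k_{l+1})}3^{-s}+9^{-\nu(k_l)}\big(w_{k_l}+w_{k_{l-1}}\big)\Big)\lesssim b_l+b_{l-1}.
\]
If $l=p$, then $T_{j,k}\le(k-j)^\alpha$. The same splitting gives a contribution $\lesssim(R+1)a_k+b_{p-1}$. Summing over $l$ proves the lemma.
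\end{proof}

\begin{theorem}\label{thm:long}
There is an absolute constant $c>0$ with the following property. Let $F'(x_*)$ have full column rank with singular values in $[L/\kappa,L]$, and let $F$ satisfy \eqref{eq:tcc} with $\eta\le c/\log(2\kappa)$. Put $R=\lceil2\log_3\kappa\rceil$. Run Algorithm~\ref{alg} with $\theta=0$, repeating the cycle of stepsizes $h_k/L^2$, $1\le k<2^{R+1}$. Then the iterate $x$ reached after $s$ cycles satisfies
\[
\|x-x_*\|\le\kappa\,2^{-s}\|x_0-x_*\| .
\]
Each cycle has fewer than $4\kappa^{2\log_32}\le4\kappa^{1.27}$ steps.
\end{theorem}

\begin{proof}
By scaling, assume $L=1$. Put $A=F'(x_*)$ and $B=AA^T$. Within one cycle, let $r_k$ be the value of $A(x-x_*)$ before step $k$, and let $r_{2^{R+1}}$ be its final value. Lemma~\ref{lem:model} gives
\[
r_k=Q_k(B)r_1-\sum_{1\le j<k}h_jBQ_{j,k}(B)e_j,\qquad \|e_j\|\le10\eta\|r_j\| .
\]
Suppose that $\|r_j\|\le2a_j\|r_1\|$ for all $j<k$. Since $h_ja_j\le w_j$, Lemmas~\ref{lem:poly} and~\ref{lem:weights} show that the sum has norm $\lesssim\eta(R+1)a_k\|r_1\|$. For small $c$, this norm is at most $a_k\|r_1\|/10$. Hence $\|r_k\|\le2a_k\|r_1\|$, and both bounds hold throughout the cycle by induction.

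For $k=2^{R+1}$ we have $a_k=1$ and $Q_k=P_R$. The vector $r_1$ lies in the range of $A$, where the eigenvalues of $B$ are at least $\kappa^{-2}\ge3^{-R}$. Therefore
\[
\|r_{2^{R+1}}\|\le\Big(\exp(-1)+\frac1{10}\Big)\|r_1\|\le\frac12\|r_1\| .
\]
Each cycle thus halves $\|A(x-x_*)\|$, and the claim follows.
\end{proof}

\begin{remark}
For small $\eta$, choose $\kappa$ with $\log(2\kappa)=c/\eta$, and compare Theorems~\ref{thm:full} and~\ref{thm:long} as $N\to\infty$. Any constant $C$ for which Theorem~\ref{thm:full} holds must satisfy $C\gtrsim\kappa^{0.73}$, so it is exponentially large in $1/\eta$. The same is true for Theorem~\ref{thm:quad}, because the gradients there obey the recursion used in the last proof.

In the other direction, let $\eta\ge(\log\kappa)^{-a}$ for a fixed $a<\frac12$. Then \eqref{eq:size} gives $C=\kappa^{o(1)}$, and $\kappa^{2-o(1)}$ steps are necessary. For the full block with nonnegative stepsizes, the level of nonlinearity at which a gain in the exponent disappears thus lies between $c/\log(2\kappa)$ and $(\log\kappa)^{-1/2+o(1)}$.
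\end{remark}

\section{Conclusions}\label{sec:end}

For every fixed cone constant $\eta\in(0,\frac12)$ and every fixed threshold $\theta<1$, the extrapolated stepsize already has the best worst-case order, $\kappa^2$, among deterministic stepsize rules for Algorithm~\ref{alg}. For the full block under \eqref{eq:tcc}, no nonnegative stepsize sequence has a better order. The same obstruction applies to gradient descent with relative errors and arbitrary real stepsizes.

These are worst-case statements about large $\kappa$, and they leave room for the large practical gains observed in \cite{XY}. They do not cover $\theta=1$, other averaging weights, or randomized rules under the componentwise condition. The exact growth of the optimal $\log C(\eta,0)$, between the orders $\eta^{-1}$ and $\eta^{-2}\log^3(2/\eta)$, also remains open.

\end{document}
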